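# Universality of Learnable Late Interactions from a Single Dot Product

Claude

*Autonomous unpublished manuscript*

## Abstract

Learnable late-interaction (LITE) models encode a query and a document separately, and then score the pair with a small network applied to the matrix of token similarities. Ji et al. (2024) proved that these models approximate every continuous scoring function on a compact set in $L^2$, even when each side is pooled to two tokens. Their argument relies on contextual mappings, on the approximation of hardmax Transformers by softmax ones, and on the universal approximation theorem for multilayer perceptrons. We give a one-page proof that needs none of these. The encoders write the quantized query and document as two integers that can be recovered from their product, and the scorer interpolates in one variable. The same construction covers flattened and separable scorers, with and without pooling.

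## 1 Introduction

Transformer rankers differ in when the query meets the document. A *cross-encoder* reads the two together. A *dual encoder* (DE) turns each into a vector and takes a dot product, so documents can be processed in advance. *Late-interaction* models also encode the two separately, but retain token embeddings $\mathbf Q\in\mathbb R^{P\times L_1}$ and $\mathbf D\in\mathbb R^{P\times L_2}$ and compute the score from $\mathbf S=\mathbf Q^\top\mathbf D$. ColBERT (Khattab and Zaharia, 2020) adds up the row maxima of $\mathbf S$. LITE (Ji et al., 2024) learns the reduction with multilayer perceptrons (MLPs).

The main theorem of Ji et al. says that LITE is a universal approximator. The obstacle is that the scorer sees only dot products, and these must identify both inputs. Ji et al. use attention to hash each sequence into its tokens, and then give each encoder a probe vector that reads the other encoder's hash.

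**Contributions.** We replace this mechanism by one arithmetic fact. For integers $0\le a<M$ and $b\ge0$, the product

$$(1+a)(1+Mb)$$

determines $a$, by reduction modulo $M$, and then $b$, by division. We let the digits of $a$ and $b$ be the quantized entries of the query and the document. Each factor is then a weighted sum over tokens, so no attention is needed. The score can be read from a single number, so no multivariate approximation theorem is needed.

This proves both forms of the theorem of Ji et al. without invoking any earlier result on neural networks (cf. Theorem 3.1). A short supplement shows that the construction also works with a prescribed pooling function, or with narrow layers (cf. Proposition 3.2).

## 2 Background

A query is a matrix $\mathbf X\in\mathbb R^{P\times L_1}$ and a document is a matrix $\mathbf Y\in\mathbb R^{P\times L_2}$. Their columns are called tokens. The aim is to approximate a relevance score $s(\mathbf X,\mathbf Y)$.

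### 2.1 Dual encoders and late-interaction scorers

Dual encoders are universal when their dimension may grow (Menon et al., 2022), but are limited in fixed dimension (Ji et al., 2024, Theorem 3.2; Weller et al., 2026). Jayaram (2026) and Killingback et al. (2026) compare ColBERT-style scoring with single dot products. These results concern fixed scoring rules. For the universality of LITE, the only earlier proof we know is the original one.

### 2.2 Approximation by Transformers and ReLU networks

Yun et al. (2020) proved that Transformers are universal by constructing a *contextual mapping*, which gives every token an identifier of the sequence around it. Kajitsuka and Sato (2024) obtain such a mapping from one softmax layer. Alberti et al. (2023) and Jiao et al. (2025) give constructions in which attention only sums or averages tokens. One could substitute such results into the proof for LITE, but that proof would then include theirs.

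Our method is closer to work on feedforward networks. Numbering the cells of a grid with staircase functions, discarding thin strips between them, and fitting values in one variable is a technique used by Shen, Yang and Zhang (2020, 2021). Schmidt-Hieber (2021) develops the same digit-packing idea as a version of the Kolmogorov–Arnold representation, and Jiao et al. (2025) bring that viewpoint to Transformers. We borrow this technique. What we add is a cell number that *factors* into a query part and a document part, together with the observation that this number is a linear function $\mathbf u^\top\mathbf S\mathbf v$ of the similarity matrix.

### 2.3 Limitations of the existing proof

*Imported machinery.* Ji et al. use three lemmas of Yun et al. (2020): quantization (Lemma 5), contextual mapping by hardmax attention (Lemma 6), and conversion back to softmax and ReLU (Lemma 9). They also use the universal approximation theorem for MLPs.

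*Separate constructions.* Without pooling, their proof discards quantized inputs with repeated tokens, overwrites one token on each side with a probe, and rescales the probes so that they can be located in $\mathbf S$. It then decodes $\mathbf S$ once for each scorer class. The pooled statement needs a further construction with positional encodings.

Of these steps we keep only the quantization, which we carry out directly with ReLUs.

## 3 LITE scorers

We use the model analyzed by Ji et al. (2024, Section 3.1). Let $\sigma(t)=\max(t,0)$. Write $\mathcal F_{\sigma,n}$ for the functions $\mathbf z\mapsto\mathbf a^\top\sigma(\mathbf W\mathbf z+\mathbf b)$ on $\mathbb R^n$, with any number of hidden neurons. For matrices $\mathbf S$ of a given size $k\times l$, there are two classes of scorers:

- The *flattened* class $\mathcal F_{\rm f}$ consists of the maps $\mathbf S\mapsto f_0(\mathsf{vec}(\mathbf S))$ with $f_0\in\mathcal F_{\sigma,kl}$.
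- The *separable* class $\mathcal F_{\rm s}$ consists of the maps $\mathbf S\mapsto f_2(f_1(\mathbf S))$, where $f_1\in\mathcal F_{\sigma,l}$ acts on each row and $f_2\in\mathcal F_{\sigma,k}$.

A Transformer is a composition of layers $\mathbf X\mapsto\mathsf A(\mathbf X)+\mathsf{FF}(\mathsf A(\mathbf X))$. Here

$$\mathsf A(\mathbf X)=\mathbf X+\sum_i\mathbf W^i_{\rm o}\mathbf W^i_{\rm v}\mathbf X\,\mathsf{Softmax}\big((\mathbf W^i_{\rm k}\mathbf X)^\top\mathbf W^i_{\rm q}\mathbf X\big),$$

and both the softmax and $\mathsf{FF}(\mathbf x)=\mathbf W_2\,\sigma(\mathbf W_1\mathbf x+\mathbf b_1)+\mathbf b_2$ act column by column. A positional encoding is a fixed matrix added to the input. A pooling function is a map $\mathbb R^{P\times L}\to\mathbb R^{P\times2}$. We call it *linear* if it has the form $\mathbf Z\mapsto\mathbf Z\mathbf U$ with $\mathbf U\in\mathbb R^{L\times 2}$.

### 3.1 Universal approximation with one dot product

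**Theorem 3.1 (Universality of LITE).** *Let $P,L_1,L_2\ge1$, let $\Omega\subset\mathbb R^{P\times L_1}\times\mathbb R^{P\times L_2}$ be compact, let $s:\Omega\to\mathbb R$ be continuous, and let $\epsilon>0$. There are Transformers $T_1,T_2$ for which both of the following hold.*

*(i) Some $f\in\mathcal F_{\rm f}\cap\mathcal F_{\rm s}$ on $L_1\times L_2$ matrices satisfies*

$$\int_\Omega\Big(f\big(T_1(\mathbf X)^\top T_2(\mathbf Y)\big)-s(\mathbf X,\mathbf Y)\Big)^2\,{\rm d}(\mathbf X,\mathbf Y)\le\epsilon .$$

*(ii) Some positional encodings $\mathbf E,\mathbf F$, pooling functions $\mathsf{pool}_1,\mathsf{pool}_2$, and $f\in\mathcal F_{\rm f}\cap\mathcal F_{\rm s}$ on $2\times2$ matrices satisfy*

$$\int_\Omega\Big(f\big(\mathsf{pool}_1(T_1(\mathbf X+\mathbf E))^\top\mathsf{pool}_2(T_2(\mathbf Y+\mathbf F))\big)-s(\mathbf X,\mathbf Y)\Big)^2\,{\rm d}(\mathbf X,\mathbf Y)\le\epsilon .$$

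*One can take each Transformer to be a single layer with zero attention weights, $\mathbf E$ and $\mathbf F$ to be zero, and the pooling to be linear.*

Appendix A contains the proof. Part (ii) gives Theorem 3.1 of Ji et al., and the two parts together give its extended form, their Theorem B.1. Their hypothesis $L_1,L_2\ge2$ is not needed. Linear pooling is the trainable projection that they use for LITE in their experiments (their Section 4.4).

The scorer in (ii) reads only one entry of the similarity matrix, and the embeddings have only one nonzero coordinate. Thus a one-dimensional DE followed by a learned univariate function is already universal. This is consistent with the DE lower bound of Ji et al., in which the dot product itself must be the score.

### 3.2 Restricted encoders

The theorem of Ji et al. leaves both the pooling and the feedforward width free. Either freedom can be given up.

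**Proposition 3.2.** *Assume the hypotheses of Theorem 3.1.*

*(a) Let $\mathsf{pool}_1,\mathsf{pool}_2$ be given, each having an output column that is a fixed convex combination of its input columns. Then (ii) holds for these pooling functions, with two-layer Transformers and suitable positional encodings.*

*(b) Parts (i) and (ii) hold with deeper Transformers that have two hidden neurons per layer and zero attention weights.*

The proof is in Appendix B. Part (a) covers average pooling and first-token pooling. It also covers the pooling in the original proof, which returns a constant vector and the first token. Part (b) is included for comparison with Yun et al. (2020), whose layers have bounded width.

## 4 Conclusion

The universality of LITE follows from base-$N$ expansion, one congruence and piecewise linear interpolation. It requires neither attention nor more than one dot product. An explanation of the practical benefit of many token interactions will therefore have to account for something else, such as network size, numerical precision or training.

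## Limitations

As in Ji et al., the error is measured in $L^2$ and layer normalization is omitted. The construction is not efficient. With $N$ quantization levels, the scorer may have on the order of $N^{P(L_1+L_2)}$ neurons, and the weights are large. The single number stored for a document carries all $PL_2\log_2N$ bits of its quantization, so storing fewer coordinates does not save bits.

## A Proof of Theorem 3.1

The class $\mathcal F_{\sigma,n}$ is a vector space. It contains all affine functions, since $1=\sigma(1)$ and $t=\sigma(t)-\sigma(-t)$. It also contains $\mathbf z\mapsto g(\mathbf w^\top\mathbf z)$ whenever $g\in\mathcal F_{\sigma,1}$. Given nodes $t_1<\dots<t_m$ and values $y_1,\dots,y_m$, the piecewise linear interpolant

$$t\mapsto y_1+\sum_{k<m}\frac{y_{k+1}-y_k}{t_{k+1}-t_k}\big(\sigma(t-t_k)-\sigma(t-t_{k+1})\big)\tag{1}$$

belongs to $\mathcal F_{\sigma,1}$. It is constant to the left of $t_1$ and to the right of $t_m$, so its absolute value never exceeds $\max_k|y_k|$.

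**Numbering the cells.** Put $n=P(L_1+L_2)$ and choose $R>0$ with $\Omega\subset[-R,R]^n$. For an integer $N\ge2$, consider the disjoint intervals

$$I_k=-R+\tfrac{2R}{N}\big[k,\;k+1-\tfrac1N\big],\qquad k=0,\dots,N-1 .$$

A *cell* is a product of $n$ such intervals. The cells miss a fraction $1-(1-1/N)^n\le n/N$ of the cube $[-R,R]^n$.

Applying (1) at the endpoints of the intervals gives $h\in\mathcal F_{\sigma,1}$ with $h=k$ on $I_k$. For a matrix $\mathbf Z$ with $P$ rows, let

$$c(\mathbf Z)=\sum_{j}\sum_{p=1}^P N^{P(j-1)+p-1}\,h(Z_{p,j}).$$

With $M=N^{PL_1}$, define

$$z(\mathbf X,\mathbf Y)=\big(1+c(\mathbf X)\big)\big(1+M\,c(\mathbf Y)\big).$$

On a cell, $c(\mathbf X)$ and $c(\mathbf Y)$ are constant nonnegative integers whose base-$N$ digits list the intervals forming that cell. Moreover, $1\le1+c(\mathbf X)\le M$ and $z\equiv1+c(\mathbf X)\pmod M$. So $z$ determines $c(\mathbf X)$, and then $c(\mathbf Y)$ by division. Hence *$z$ is constant on each cell and takes different values on different cells.*

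**Interpolating the score.** For each cell $C$ that meets $\Omega$, pick $\xi_C\in C\cap\Omega$. The numbers $z(\xi_C)$ are distinct, so (1) gives $g\in\mathcal F_{\sigma,1}$ with $g(z(\xi_C))=s(\xi_C)$ and $|g|\le\|s\|_\infty$. If no cell meets $\Omega$, take $g=0$.

Let $\omega$ be the modulus of continuity of $s$ on $\Omega$ in the maximum norm. At points of $\Omega$ that lie in a cell, $|g\circ z-s|\le\omega(2R/N)$. At the other points of $\Omega$, $|g\circ z-s|\le2\|s\|_\infty$. Therefore

$$\int_\Omega(g\circ z-s)^2\le(2R)^n\Big(\omega(2R/N)^2+\frac{4n\|s\|_\infty^2}{N}\Big).\tag{2}$$

Since $s$ is uniformly continuous, we can fix $N$ so that the right side is at most $\epsilon$. It remains to compute $g\circ z$ exactly with a LITE model.

**The encoders.** Let $\mathbf e_1$ be the first standard basis vector of $\mathbb R^P$. For any $\phi\in\mathcal F_{\sigma,P}$, the tokenwise map

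$$\mathbf x\mapsto\phi(\mathbf x)\,\mathbf e_1\tag{3}$$

is one Transformer layer: set the attention weights to zero and take $\mathsf{FF}(\mathbf x)=\phi(\mathbf x)\mathbf e_1-\mathbf x$.

Let $\mathbf u\in\mathbb R^{L_1}$ and $\mathbf v\in\mathbb R^{L_2}$ both have $j$-th entry $N^{P(j-1)}$. Let $T_1$ and $T_2$ be the layers (3) given by

$$\phi_1(\mathbf x)=\frac1{\|\mathbf u\|_1}+\sum_{p=1}^PN^{p-1}h(x_p),\qquad\phi_2(\mathbf y)=\frac1{\|\mathbf v\|_1}+M\sum_{p=1}^PN^{p-1}h(y_p).$$

Then $T_1(\mathbf X)\mathbf u=(1+c(\mathbf X))\mathbf e_1$ and $T_2(\mathbf Y)\mathbf v=(1+Mc(\mathbf Y))\mathbf e_1$, so

$$\mathbf u^\top T_1(\mathbf X)^\top T_2(\mathbf Y)\,\mathbf v=z(\mathbf X,\mathbf Y).\tag{4}$$

**The scorer.** For (i), take $f(\mathbf S)=g(\mathbf u^\top\mathbf S\mathbf v)$. This lies in $\mathcal F_{\rm f}$ because $\mathbf u^\top\mathbf S\mathbf v$ is linear in $\mathbf S$. It lies in $\mathcal F_{\rm s}$ by the choice $f_1(\mathbf r)=\mathbf v^\top\mathbf r$ and $f_2(\mathbf t)=g(\mathbf u^\top\mathbf t)$.

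For (ii), take $\mathbf E$ and $\mathbf F$ to be zero, $\mathsf{pool}_1(\mathbf Q)=[\mathbf Q\mathbf u,\mathbf 0]$, $\mathsf{pool}_2(\mathbf D)=[\mathbf D\mathbf v,\mathbf 0]$ and $f(\mathbf S)=g(S_{1,1})$. This scorer has the same form as before, with $(1,0)^\top$ in place of $\mathbf u$ and $\mathbf v$.

By (4), both models output $g\circ z$, and (2) completes the proof. $\qquad\blacksquare$

## B Proof of Proposition 3.2

We keep the notation of Appendix A. In each case we again compute $g\circ z$ exactly on $[-R,R]^n$, so that (2) applies.

**Analysis with prescribed pooling.** Consider either encoder. Let $L$ be its sequence length, and let $\mathbf w\in\mathbb R^L$ be the weights of the given convex combination. Set $\lambda=1$ for the query and $\lambda=M$ for the document. It suffices to find $T$ and $\mathbf E$ with

$$T(\mathbf X+\mathbf E)\,\mathbf w=(1+\lambda c(\mathbf X))\,\mathbf e_1\qquad\text{for }\mathbf X\in[-R,R]^{P\times L}.\tag{5}$$

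A fixed entry of the pooled similarity matrix then equals $z$, and the scorer applies $g$ to that entry.

As in Yun et al. (2020), we move different positions into disjoint ranges, here by taking $E_{p,j}=3Rj$. The intervals $3Rj+[-R,R]$ are disjoint and $h$ is piecewise linear, so (1) gives $\tilde h\in\mathcal F_{\sigma,1}$ with

$$\tilde h(t+3Rj)=\frac{\lambda N^{P(j-1)}}{1+w_j}\,h(t)\qquad(|t|\le R,\ 1\le j\le L).$$

The first layer is (3) with $\phi(\mathbf x)=\frac1{L+1}+\sum_pN^{p-1}\tilde h(x_p)$. Let $\mathbf Z$ be its output on $\mathbf X+\mathbf E$, and let $\mathbf 1\in\mathbb R^L$ be the all-ones vector. Since $\sum_j(1+w_j)=L+1$, we have

$$\mathbf Z(\mathbf w+\mathbf 1)=(1+\lambda c(\mathbf X))\,\mathbf e_1 .$$

The second layer uses attention to sum the tokens, as in Alberti et al. (2023) and Jiao et al. (2025). It has $\mathsf{FF}=0$ and one head, with $\mathbf W_{\rm q}=\mathbf W_{\rm k}=0$, $\mathbf W_{\rm v}=\mathbf e_1^\top$ and $\mathbf W_{\rm o}=L\mathbf e_1$. Its softmax matrix is exactly $\mathbf 1\mathbf 1^\top/L$. The columns of $\mathbf Z$ are multiples of $\mathbf e_1$, so the layer outputs $\mathbf Z+\mathbf Z\mathbf 1\mathbf 1^\top$. Multiplying by $\mathbf w$ gives $\mathbf Z(\mathbf w+\mathbf 1)$, which proves (5) and hence (a).

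**Analysis with narrow layers.** We split the token maps of Appendix A into layers with two hidden neurons and zero attention weights. Partition $[-R,R]$ into intervals on which $h$ is affine. For such an interval $[\alpha,\beta]$, on which $h$ has slope $\gamma$, the map

$$t\mapsto t+(\gamma-1)\big(\sigma(t-\alpha)-\sigma(t-\beta)\big)$$

applied to one coordinate is a layer of this kind. Apply these layers in order, starting from the rightmost interval. By induction, once $[\alpha,\beta]$ has been processed, the composition fixes every $t\le\alpha$ and sends $t\in[\alpha,R]$ to $\alpha+h(t)-h(\alpha)$. The induction uses that this value is at least $\alpha$, which holds because $h$ is nondecreasing. Doing this for each coordinate replaces every $x_p$ by $h(x_p)-R$.

Any update $\mathbf x\mapsto\mathbf x+x_p\mathbf a+\mathbf b$ also needs only two neurons, because $x_p=\sigma(x_p)-\sigma(-x_p)$. With $\lambda$ as above, use such updates to add $R$ to every coordinate and to multiply the first coordinate by $\lambda$. For each $p\ge2$, add $\lambda N^{p-1}x_p$ to the first coordinate while setting the $p$-th to zero. Finally, add $1/\|\mathbf u\|_1$ (for the query) or $1/\|\mathbf v\|_1$ (for the document) to the first coordinate. On $[-R,R]^P$, the results agree with the token maps of $T_1$ and $T_2$, which proves (b). $\qquad\blacksquare$
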